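# Which Metropolis-Hastings chains can be reordered to be monotone?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The independent Metropolis-Hastings chain becomes stochastically monotone once its states are sorted by the ratio of target to candidate. We ask which other chains have a hidden total order of this kind. On a connected open subset of $\mathbb R^k$, we show that independent candidates are the only positive continuous candidates for which a Borel total order of this kind exists for every positive continuous target. For a finite reversible chain given by a rational transition matrix, we find such an order, or show that there is none, in polynomial time. Without reversibility the problem is NP-complete, even for positive doubly stochastic matrices.

*MSC:* 60J10; 65C05; 68Q17

*Keywords:* Metropolis-Hastings algorithms; Stochastic monotonicity; Perfect sampling; Seriation; Lumpability

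## 1. Introduction

### 1.1. Monotonicity by reordering

A transition law $P$ on a space $\mathsf X$ is *monotone* for a total order $\prec$ if
$$P(x,A)\ge P(y,A)\quad\text{whenever }x\prec y\text{ and }A\text{ is a measurable lower set}$$
(Daley, 1968). It is then also monotone for the reversed order. When there are least and greatest states, monotonicity allows the perfect sampler of Propp and Wilson (1996) to follow only two paths.

Usually the order comes with the model. Corcoran and Tweedie (2002) used one that does not: the independent Metropolis-Hastings (IMH) chain with target $\pi$ and candidate $q$ is monotone, in any dimension, when its states are sorted by $\pi/q$. It is natural to ask how far this device extends.

Call $P$ *orderable* if it is monotone for some total order. We do not allow ties, since tying all states would make the question trivial. On $\mathbb R^k$ we require $\{(x,y):x\prec y\}$ to be Borel. We prove three results.

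1. Among positive continuous candidates on a connected open set, only the independent ones give an orderable chain for every positive continuous target (Theorem 2.1).
2. For a finite reversible chain with a rational transition matrix, orderability can be decided, and an order found, in polynomial time (Theorem 3.1). This covers finite Metropolis-Hastings chains with positive target, with no condition on the spectrum.
3. For general finite chains, deciding orderability is NP-complete (Theorem 3.2).

The input in the last two results is the full matrix, and our polynomial has high degree. They locate the boundary of tractability and are not offered as practical methods for very large spaces. Partial orders are not treated.

### 1.2. Earlier work

The IMH coupling has been analysed further by Wang (2022) and Deligiannidis et al. (2024). Mira et al. (2001) order the states of the slice sampler by the target density. The general theory of monotone chains, as in Fill and Kahn (2013) or Salez (2023), takes the order as given. We have not found the existence of an order treated as a question in itself.

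The closest algorithmic work concerns stronger, entrywise conditions. Permuted Monge matrices can be recognised in polynomial time (see Burkard et al., 1996). So can permuted Robinson matrices, that is, symmetric matrices whose entries decrease away from the diagonal. From the Robinson algorithm of Atkins et al. (1998) we borrow the idea of sorting by an eigenvector and recursing on ties. Szykuła (2014) shows that it is NP-complete to find an order preserved by all the maps of a deterministic automaton. Our matrix $D$ below is the one used by Keilson and Kester (1977), who also obtain monotone eigenvectors from it; it is closely related to the dual of Siegmund (1976).

Monotonicity constrains only partial sums of rows, and this causes two difficulties. Different sets of tied states cannot in general be ordered independently of each other or of their neighbours. Also, a repeated eigenvalue can hide exponentially many orders, even when the matrix has no Robinson form (Section 4.3).

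## 2. Candidates that can be ordered for every target

### 2.1. Orders for the IMH chain

For a positive target density $\pi\propto h$ and a positive candidate density $q(x,y)$, the Metropolis-Hastings law $P$ moves from $x$ to $y\ne x$ with density
$$p(x,y)=\min\{q(x,y),\,h(y)q(y,x)/h(x)\},$$
and otherwise stays at $x$. In the independent case put $w=\pi/q$. The following is a slight extension of Theorem 2.1 of Corcoran and Tweedie (2002).

**Lemma 2.1.** *The IMH chain is monotone for any order in which every set $\{w\le t\}$ is an interval.*

**Proof.** Draw $Y\sim q$ and an independent uniform $U$. The update sends the interval $\{w\le w(Y)/U\}$, which contains $Y$, to $Y$ and fixes all other states. This map preserves the order. □

Sorting by $w$ and breaking ties lexicographically gives such an order.

### 2.2. A converse

**Theorem 2.1.** *Let $\mathsf X\subseteq\mathbb R^k$ be open and connected, and let $q$ be positive and continuous on $\mathsf X\times\mathsf X$. The Metropolis-Hastings chain is orderable for every positive continuous target if and only if $q(x,y)$ does not depend on $x$.*

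**Proof.** Sufficiency is Lemma 2.1. For necessity, suppose that $q(\cdot,v)$ is not constant. Its range is an interval, so there are points $b_1,b_2,b_3\neq v$ with $q(b_1,v)>q(b_2,v)>q(b_3,v)$. Choose disjoint closed balls $B_1,B_2,B_3,V_0\subset\mathsf X$ about these four points, and $\gamma>0$, such that
$$q(x,z)\ge q(x',z)+\gamma\qquad(x\in B_i,\ x'\in B_{i+1},\ z\in V_0,\ i=1,2).$$
Let $0<\kappa\le q\le K$ on pairs of points from these balls. Write $|\cdot|$ for volume, and put $W=B_1\cup B_2\cup B_3$ and $\rho=\min_i|B_i|$. Take a closed ball $V\subset V_0$ of volume $\delta$ so small that, with $\eta=\gamma\delta/8$,
$$\varepsilon:=K\delta+2\eta<\kappa\rho/2.$$

We now choose the target. Put $h=1$ on $B_1\cup B_3$, $h=N$ on $B_2$ and $h=N^2$ on $V$. By Dini's theorem there is a compact $L$, disjoint from $W\cup V$, such that a candidate drawn from any point of $W\cup V$ misses $W\cup V\cup L$ with probability at most $\eta/2$. Let $h$ be a small constant on $L$, and extend it to a positive continuous integrable function. If this constant is small and $N$ is large, then:

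- (i) $P(x,\mathsf X\setminus(W\cup V))\le\eta$ for $x\in W\cup V$;
- (ii) $p(x,z)=q(x,z)$ for $x\in W$, $z\in V$;
- (iii) $p(x,y)\ge\kappa$ for $x\in B_1\cup B_3$, $y\in W$, and for $x,y\in B_2$;
- (iv) $P(x,\mathsf X\setminus\{x\})\le\varepsilon$ for $x\in V$, and $P(x,\mathsf X\setminus B_2)\le\varepsilon$ for $x\in B_2$.

Suppose that $P$ is monotone for $\prec$. We reach a contradiction in three steps.

*Step 1: each $x\in V$ lies below all of $W$ or above all of $W$.* Put $U=\{z\succ x\}$ and $\Lambda=\{z\prec x\}$. By symmetry assume $|W\cap U|\ge|W|/2$. A point $y\in(B_1\cup B_3)\cap\Lambda$ would give
$$\kappa|W|/2\le P(y,U)\le P(x,U)\le\varepsilon,$$
so there is none. In particular $x\prec b_1$, whence $\kappa|W\cap\Lambda|\le P(b_1,\Lambda)\le P(x,\Lambda)\le\varepsilon$. Thus $|B_2\cap U|\ge\rho/2$. A point $y\in B_2\cap\Lambda$ would now give $\kappa\rho/2\le P(y,U)\le\varepsilon$. Hence $W\subset U$.

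*Step 2: up to reversal, $B_1\prec B_2\prec B_3$.* Reversing the order if necessary, we may assume that at least half the volume of $V$ lies below $W$. By Fubini's theorem some $x\in V$ below $W$ has $|\Lambda\cap V|\ge\delta/4$, where $\Lambda=\{z\prec x\}$. By (i) and (ii),
$$0\le P(y,\Lambda)-\int_{\Lambda\cap V}q(y,z)\,dz\le\eta\qquad(y\in W).$$
Since $\eta<\gamma\delta/4$, we get $P(y,\Lambda)>P(y',\Lambda)$ for $y\in B_i$ and $y'\in B_{i+1}$. This forces $y\prec y'$.

*Step 3.* Again by Fubini's theorem, there is $z\in B_3$ such that $U=\{y\succ z\}$ contains at least half the volume of $B_3$. This set misses $B_2$, so
$$\kappa\rho/2\le P(b_1,U)\le P(b_2,U)\le\varepsilon,$$
which is impossible. □

**Remark.** Every comparison above was between two states outside the set in question. The same target therefore also defeats every lazy version $(1-a)I+aP$, $0<a\le1$. Section 4.2 shows that neither continuity nor connectedness can be dropped.

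## 3. Finding the order on a finite space

Now let $|\mathsf X|=n\ge2$. Until Section 3.4 we assume that $P$ is reversible with respect to some $\pi>0$, so that $P$ is self-adjoint on $L^2(\pi)$.

### 3.1. Clusters and contexts

We build the order by refining ordered partitions of $\mathsf X$ into *blocks*. A *gap* $c$ is the boundary between two consecutive blocks, and $A_c$ is the union of the blocks before it. The *drop* of a function at a gap is its value just before the gap minus its value just after.

An ordered partition is *monotone* if each $P1_{A_c}$ is constant on blocks and has a drop $D(g,c)\ge0$ at every gap $g$. Write $c\to g$ if $D(g,c)>0$. A monotone order is a monotone partition into singletons. A subset of the gaps of a monotone partition defines a monotone coarsening exactly when it is closed under $\to$.

A partition is *lumpable* if $P$ preserves the functions constant on its blocks. Monotone partitions are lumpable. For a family $\Gamma$ of blocks, let $H_\Gamma$ consist of the functions that have mean zero on each member of $\Gamma$ and vanish elsewhere.

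Two blocks $B,C$ of a lumpable partition are *linked* if $Pf$ does not vanish on $C$ for some $f\in H_{\{B\}}$. By self-adjointness this relation is symmetric. A *cluster* is a connected component, under links, of the blocks with at least two states. Then $P$ preserves $H_\Gamma$ for each cluster $\Gamma$.

A *subdivision* of $\Gamma$ partitions each of its blocks into pieces. Whether the result is lumpable depends only on $\Gamma$ and the subdivision. If it is, the clusters formed by the pieces are called its *children*.

Let $\Gamma$ be a cluster of a monotone partition, and take an ordered subdivision of $\Gamma$. We call the new gaps *inner*. For an inner gap $c$ in $B\in\Gamma$ put
$$t_c=\pi(A_c\cap B)/\pi(B),\qquad e_c=1_{A_c\cap B}-t_c1_B\in H_\Gamma .$$
Note that $\langle e_c,e_g\rangle$ is positive if $c$ and $g$ lie in the same block, and zero otherwise. If $A^-$ is the union of the blocks before $B$, and $A^+=A^-\cup B$, then
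$$P1_{A_c}=(1-t_c)P1_{A^-}+t_cP1_{A^+}+Pe_c.\tag{1}$$
The first two terms are constant on the old blocks. So if the subdivision is monotone,
$$Pe_c=\sum_{g\text{ inner}}D(g,c)\,e_g.\tag{2}$$

The *context* of $\Gamma$ records which of its blocks immediately follow which, which of them touch either end of $\mathsf X$, and the numbers $D(g,c)$ for all gaps $g,c$ that bound its blocks.

**Lemma 3.1.** *Let $\Gamma$ be a cluster of a monotone partition.*

*(a) The context of $\Gamma$ determines which ordered subdivisions of $\Gamma$ are monotone, and it determines the contexts of their children. Subdivisions of different clusters are jointly monotone if and only if each is monotone separately.*

*Suppose now that $\Gamma$ has a monotone subdivision into singletons.*

*(b) The following condition holds.*

> *(L) If $B\neq C$ are linked blocks of $\Gamma$ and the gap $g$ bounds $C$, then $c\to g$ for some gap $c$ bounding $B$.*

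*(c) A nonempty set $S$ of inner gaps of this subdivision that is closed under arrows to inner gaps meets every block of $\Gamma$.*

**Proof.** (a) In (1), $Pe_c$ vanishes outside the blocks of $\Gamma$. Hence $P1_{A_c}$ is constant on all other blocks, and only its drops at inner gaps and at gaps bounding $\Gamma$ can be negative. By (1) these drops are determined by the subdivision and the context. The old functions $P1_{A_c}$ have no drops at inner gaps. All the assertions follow.

(b) Choose $c'$ in $B$ such that $Pe_{c'}$ does not vanish on $C$. On each block, $Pe_{c'}$ is nonincreasing with mean zero. It is therefore $\ge0$ at the first state and $\le0$ at the last, strictly so on $C$. Its drop at $g$ is thus negative, and one of the first two terms in (1) must have a positive drop there.

(c) Suppose that $S$ contains a gap $c$ in $B$ but none in $C$. Then $Pe_c$ vanishes on $C$, so $\langle Pe_g,e_c\rangle=0$ for every $g$ in $C$. By (2), and the positivity of inner products within $B$, each such $Pe_g$ vanishes on $B$. So $B$ and $C$ are not linked. Since $\Gamma$ is connected, (c) follows. □

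### 3.2. Cells and colours

For a cluster $\Gamma$, let $\lambda$ be the largest eigenvalue of $P$ on $H_\Gamma$ and let $E_\Gamma$ be its eigenspace. Two states of a block belong to the same *cell* of $\Gamma$ if every function in $E_\Gamma$ agrees on them. Cells are defined without reference to any order.

Now fix a monotone order, and let $\Gamma$ be a cluster of a monotone coarsening of it. The *colours* $S_1,\dots,S_r$ of $\Gamma$ are the minimal nonempty sets of inner gaps that are closed under arrows to inner gaps. They are disjoint, and $D$ is irreducible on each. (A single gap counts as irreducible.) By Lemma 3.1(c), each colour meets every block.

**Lemma 3.2.** *(a) We have $\dim E_\Gamma=r$, and the cells are the intervals cut out by the coloured gaps. In particular they form a monotone subdivision.*

*(b) If $r\ge2$, the colours can be numbered so that the coloured gaps in each block follow the zigzag $\dots,1,2,\dots,r,r-1,\dots,1,2,\dots$, where the colour at a turn may occur twice in succession. Each block begins and ends with colour $1$ or $r$, and some block begins with colour $1$.*

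**Proof.** (a) By (2), $P$ preserves the cone generated by the $e_c$. Hence $\lambda\ge0$, and the orthogonal projection $\lim_s((I+P)/(1+\lambda))^s$ of $H_\Gamma$ onto $E_\Gamma$ also preserves this cone. So $E_\Gamma$ is spanned by vectors in the cone.

By the Perron-Frobenius theorem, $P$ has an eigenvector $u_i$ that is a strictly positive combination of the $e_c$, $c\in S_i$. Since $S_i$ meets every block, $u_i$ has positive inner product with every nonzero vector of the cone. Thus $u_i\in E_\Gamma$.

An eigenvector in the cone has closed support in the basis $(e_c)$. Given such a vector in $E_\Gamma$, subtract for each $i$ the largest multiple of $u_i$ that keeps it in the cone. What remains has closed support containing no colour, and so is zero. Hence $u_1,\dots,u_r$ is a basis of $E_\Gamma$, which proves (a).

(b) Call two coloured gaps *neighbours* if they are consecutive coloured gaps of one block. Let $\Pi_i$ be conditional expectation given the subdivision made by all colours except $i$. That subdivision is lumpable, so $\Pi_i$ commutes with $P$, and $\Pi_iu_i\in E_\Gamma$.

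For $c\in S_i$, the vector $\Pi_ie_c$ is a strictly positive combination of the $e_g$, where $g$ runs over the nearest gaps of other colours on either side of $c$ in its block. So the support of $\Pi_iu_i$ consists of the gaps of other colours that have a neighbour of colour $i$. By (a) this support is a union of colours. Thus if one gap of colour $j\ne i$ has a neighbour of colour $i$, all gaps of colour $j$ do.

Join $i$ and $j$ when this happens. The resulting graph is connected, since each block contains every colour. Its degrees are at most two. The colour of the first or last coloured gap of a block has degree one. The graph is therefore a path, and numbering along it gives (b). □

We call each run $1,\dots,r$ or $r,\dots,1$ a *pass*. A cell between colours $k$ and $k+1$ has *type* $k$, so each pass contains one cell of each type $1,\dots,r-1$.

Define the *canonical clusters* recursively: $\{\mathsf X\}$ is canonical, and so are the children of the cell subdivision of a canonical cluster. If $P$ is orderable, Lemma 3.2(a) shows inductively that all these subdivisions are lumpable, and are monotone subdivisions for every monotone order. There are at most $n-1$ canonical clusters, with at most $2n$ cells in all.

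Let $\Gamma$ be canonical, and insert its colours one at a time. Put $\Gamma_0=\Gamma$. For $1\le i<r$, let $\Gamma_i$ be the family of pieces that are not single cells after colours $1,\dots,i$ have been inserted.

By the zigzag, each member of $\Gamma_i$ contains a gap of colour $r$. These members are connected by links, because $D$ is irreducible on $S_r$. By Lemma 3.1(c) they are linked to no other piece. Thus $\Gamma_i$ is a cluster. All other children at this stage consist of cells, and are canonical.

### 3.3. A reordering algorithm

To *force* an ordered subdivision of a cluster, choose an inner gap $c$ and split every piece into the level sets of $Pe_c$, in decreasing order. Repeat, choosing $c$ by a fixed rule, until nothing changes. The result is lumpable and does not depend on the context. If the initial subdivision is a coarsening of a monotone one, then by (2) the result is the coarsening whose inner gaps are those reachable from the initial ones.

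A *move* on a cluster takes a cell of some canonical cluster that is properly contained in one of the blocks, places it first or last in that block, and forces. There are at most $4n$ moves on any cluster.

Each colour can be inserted by one move. For colour $1$, use the first cell of a block beginning with that colour. For colour $i+1$, use a cell of type $i$, which lies at an end of its block of $\Gamma_i$.

Trying all sequences of moves can produce exponentially many clusters. The next lemma, proved in the Appendix, removes this obstacle.

**Lemma 3.3.** *Given the canonical clusters, one can construct in polynomial time a family $\mathcal F$ of clusters with the following property. If $P$ is orderable, there is a monotone order for which $\Gamma_0,\dots,\Gamma_{r-1}\in\mathcal F$ for every canonical $\Gamma$.*

**Reordering Algorithm**

1. Compute the canonical clusters. If some cell subdivision is not lumpable, report that $P$ is not orderable.
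2. Construct $\mathcal F$.
3. Apply the following procedure to the cluster $\{\mathsf X\}$ of the one-block partition. Its input is a cluster $\Gamma$ of a monotone partition.
   - (a) If $\Gamma\notin\mathcal F$, or if (L) fails, return failure.
   - (b) If $\Gamma$ has already been treated in the same context, return the stored result.
   - (c) For each move on $\Gamma$ that gives a monotone partition, apply the procedure to each child in that partition. If for some move all children succeed, store and return the combined orders of the blocks of $\Gamma$. Otherwise store and return failure.

**Theorem 3.1.** *Let $P$ be a rational transition matrix, reversible with respect to a positive distribution. The Reordering Algorithm returns a monotone order if one exists, and otherwise reports failure. Its running time is polynomial in the size of the input.*

**Proof.** By Lemma 3.1(a), any order returned is monotone. The same lemma shows inductively that success of the procedure depends only on $\Gamma$ and its context, so step 3(b) is harmless.

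Suppose that $P$ is orderable, and take the order of Lemma 3.3. Each cluster $\Gamma_i$, in any monotone coarsening of this order in which it occurs, passes step 3(a) by Lemmas 3.3 and 3.1(b). The move that inserts the next colour is monotone. Its children are canonical clusters and, if $i<r-1$, the cluster $\Gamma_{i+1}$. By induction on $\dim H_{\Gamma_i}$, the procedure succeeds.

We next bound the number of contexts. Consider a chain of nested calls on clusters $\Gamma^0=\{\mathsf X\},\Gamma^1,\dots,\Gamma^s$, with $s\ge1$, all of which pass step 3(a). Every gap present at the last call was created by a move in this chain. Let the move on $\Gamma^a$ be the earliest to have created a gap bounding a block of $\Gamma^s$, and let $B$ be such a block. Then all gaps bounding $\Gamma^s$ are inner gaps of $\Gamma^a$. Moreover, $B$ is an initial or final segment of one of the pieces produced by that move.

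Start from the result of that move, split $B$ off at the appropriate end if it is not already a piece, and force within $\Gamma^a$. The outcome contains all inner gaps reachable from those bounding $B$. By (L) and the connectedness of $\Gamma^s$, it therefore contains every gap bounding $\Gamma^s$. The values of $D$ between these gaps are given by (2). The adjacencies can also be read off, and a block of $\Gamma^s$ touches an end of $\mathsf X$ exactly when it reaches the corresponding end of its block of $\Gamma^a$.

The context of $\Gamma^s$ is thus determined by $\Gamma^s$, $\Gamma^a$, the move, $B$ and the choice of end. Hence step 3(c) is executed $O(n^2|\mathcal F|^2)$ times, and each execution makes $O(n^2)$ calls.

It remains to check the arithmetic. A positive rational $\pi$ is found from detailed balance, and everything except the computation of cells is rational linear algebra. States $x,y$ of one block lie in different cells exactly when
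$$f=1_{\{x\}}/\pi(x)-1_{\{y\}}/\pi(y)$$
is not orthogonal to $E_\Gamma$. Equivalently, $\lambda$ is a root of the minimal polynomial of $f$ under $P$. This is decided in polynomial time using polynomial gcds and Sturm sequences. □

### 3.4. Chains that are not reversible

**Theorem 3.2.** *Deciding whether a rational transition matrix is orderable is NP-complete. This remains true for doubly stochastic $n\times n$ matrices with all entries in $[1/(2n),3/(2n)]$.*

**Proof.** An order can be checked in polynomial time. For hardness we use the betweenness problem, which is NP-complete (Opatrny, 1979): given a finite set $J$ and triples $(a,b,c)$ of distinct elements, decide whether $J$ has a total order in which each $b$ lies between its $a$ and $c$.

Associate with each triple the two signed measures $\pm(\delta_a-2\delta_b+\delta_c)$, and list all of these as $v_1,\dots,v_m$. An order on $J$ solves the problem exactly when
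$$1+v_j(A)\ge0\quad\text{for all }j\text{ and all lower sets }A.\tag{3}$$

Let $\mathsf X$ consist of $J$ and new states $s,t,x_1,x_1',\dots,x_m,x_m'$. Define $f=0$ on $J$ and
$$f(x_j)=10j+1,\qquad f(x_j')=10j-1,\qquad f(s)=10m+10,$$
and choose $f(t)<0$ so that $f$ sums to zero. Put
$$M(x,\cdot)=f(x)(\delta_s-\delta_t)+\sum_j\big(1_{\{x=x_j\}}-1_{\{x=x_j'\}}\big)v_j .$$
The rows and columns of $M$ sum to zero. So $P(x,y)=1/n+M(x,y)/(2n\max|M|)$ has the required form. It is monotone exactly when $M1_A$ is nonincreasing for every lower set $A$.

If $s\in A$ and $t\notin A$, then $M1_A$ agrees with $f$ on $J\cup\{s,t\}$, while
$$M1_A(x_j)=10j+(1+v_j(A)),\qquad M1_A(x_j')=10j-(1+v_j(A)).\tag{4}$$
Here $|v_j(A)|\le2$. If $J$ has an order satisfying (3), then (4) shows that the order $s,x_m,x_m',\dots,x_1,x_1',J,t$ is monotone.

Conversely, take a monotone order, reversed if necessary so that $s\prec t$. For $A=\{x\preceq s\}$, the function $M1_A$ has its unique maximum at $s$ and its unique minimum at $t$. So $s$ is first and $t$ is last. Taking $A=\{s\}$ in (4) gives $x_j\prec x_j'$. Applying (4) to the other lower sets then gives (3). □

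## 4. Examples

### 4.1. Example: all orders of the IMH chain

Suppose that a finite reversible chain has no repeated eigenvalue on the functions of mean zero. Then $r=1$ for each canonical cluster, and its cells must be sorted by $u_1$ or by $-u_1$. There are therefore at most $2^{n-1}$ monotone orders.

The IMH chain with distinct ratios $w_1>\dots>w_n$ attains this bound. Its eigenvalues on the functions of mean zero are
$$\sum_yq(y)\,(1-w(y)/w_k)_+,\qquad 1\le k<n$$
(Liu, 1996), and these are distinct. Lemma 2.1 supplies $2^{n-1}$ orders: take the states by decreasing $w$, and put each at either end of the positions still free. These are thus all the monotone orders, and that of Corcoran and Tweedie is one of them.

### 4.2. Example: a candidate with two regions

Split $\mathsf X$ into two regions of positive $q$-measure, and fix $0<\theta<1$. With probability $1-\theta$ propose from $q$, and otherwise from $q$ conditioned on the current region. This candidate is reversible with respect to $q$, so the acceptance probability is still $\min\{1,w(y)/w(x)\}$. The chain is a mixture of the IMH chain and a chain that runs IMH within each region.

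List the first region by decreasing $w$, followed by the second by increasing $w$, breaking ties lexicographically. Lemma 2.1 shows that both components of the mixture are monotone, whatever the target.

Taking the regions to be complementary half-spaces shows that Theorem 2.1 needs continuity. Taking $\mathsf X$ to be two disjoint open balls shows that it needs connectedness.

### 4.3. Example: a repeated eigenvalue

Let $\mathsf X=\{\pm1,\dots,\pm d\}$. Propose uniformly, and refuse only the move from $x$ to $-x$. Then
$$2d\,P1_A=|A|+1_A-1_{-A}.$$
If negation reverses the order, then $-A$ is an upper set whenever $A$ is a lower set, and $P$ is monotone. This gives $2^dd!$ monotone orders. The eigenvalue $1/d$ has multiplicity $d$, and the colours read $1,2,\dots,d,\dots,2,1$.

For $d=2$ this is the lazy walk on a 4-cycle. It is orderable, although no permutation of the states makes its matrix Robinson.

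## Appendix A. Proof of Lemma 3.3

The idea is that when the next type of cell can be chosen in several ways, the choices are interchangeable. We may therefore always take the first one found.

### A.1. The family $\mathcal F$

Fix a canonical cluster $\Gamma$, an integer $m\le n$ and two cells $z,z'$ of $\Gamma$. A *peeling step* on a cluster $\Gamma'$ performs the first move, in a fixed list, whose pieces are:

- exactly $m$ cells of $\Gamma$, none equal to $z$ or $z'$; and
- in each block of $\Gamma'$, one remainder that is not a cell of $\Gamma$.

The step returns the family of remainders, provided that such a move exists and the remainders form a cluster.

Let $\mathcal F$ contain every cluster that can be reached from a canonical $\Gamma$ by the following sequence, for some choice of $(m,z,z')$:

1. at most two moves, passing to any child after each;
2. any number of peeling steps with parameters $(m,z,z')$;
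3. at most one further move, passing to any child.

Contexts play no part here. Peeling is deterministic and lasts at most $n$ steps, so $\mathcal F$ is constructed in polynomial time.

Fix a monotone order and a canonical $\Gamma$. If $r\le4$, then $\Gamma_0,\dots,\Gamma_{r-1}$ are reached in at most three moves and lie in $\mathcal F$. We assume from now on that $r\ge5$.

Let $m$ be the number of passes. Write $y_{k,p}$ for the cell of type $k$ in pass $p$. For $1<k<r$, write $(k,p)$ for the gap of colour $k$ in pass $p$, and $e_{k,p}$ for its vector.

Call a cell *terminal* if the only colour it touches is $r$. Each terminal cell adjoins a cell of type $r-1$, and different terminal cells adjoin different ones. So there are at most $m$ terminal cells. Choose $z$ of type $r-1$, and choose $z'$ terminal, with $z'=z$ if there is no terminal cell.

**Lemma A.1.** *For $2\le i\le r-3$, the peeling step on $\Gamma_i$ splits off exactly the cells of one type $j$, where $i\le j\le r-2$. Interchanging $y_{i,p}$ and $y_{j,p}$ in every pass, while keeping the order within each cell, gives a monotone order.*

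### A.2. Peeling removes one type

The move that inserts colour $i+1$ has the form required of a peeling step, so some move is performed. Let $Y$ be the set of $m$ cells that it splits off. By lumpability, $P^s1_y$ is constant on each remainder for all $y\in Y$ and $s\ge0$.

Write $\equiv$ for equality up to a function that is constant on each block of $\Gamma$. We consider values only on these blocks. Let $\sigma_p=1$ if the colours increase along pass $p$, and $\sigma_p=-1$ otherwise.

Suppose that $y\in Y$ touches a gap $(k,p)$ with $i<k<r$. Then $1_y\equiv\pm(e_{k,p}-e_g)$, where $g$ has another colour. By (2) and irreducibility, for each pass $p'$ some $P^s1_y$ has a nonzero drop at $(k,p')$. This gap is interior to a block of $\Gamma_i$, so it must touch a cell of $Y$. No cell touches two gaps of colour $k$, and $|Y|=m$. We conclude:

> If one cell of $Y$ touches a colour $k$ with $i<k<r$, then every cell of $Y$ does.

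The cells in $\Gamma_i$ are terminal or have types $i,\dots,r-1$. Since $z'\notin Y$, the cells of $Y$ are not all terminal, and so by the conclusion above none is.

If $Y$ has a cell of type $j$ with $i<j\le r-2$, then all its cells touch both $j$ and $j+1$. So $Y$ is the set of cells of type $j$. Otherwise $Y$ contains only types $i$ and $r-1$. As $i+1<r-1$, it cannot contain both. Since $z\notin Y$, it is then the set of cells of type $i$. This proves the first assertion of Lemma A.1.

### A.3. Interchanging two types

We may assume that $j>i$. For $1<k<r$ let $D_k(p',p)=D((k,p'),(k,p))$, which is an irreducible $m\times m$ matrix. For $2\le k\le r-2$ we have
$$1_{y_{k,p}}\equiv\sigma_p(e_{k+1,p}-e_{k,p}).\tag{5}$$
The function $P1_{y_{j,p}}$ takes the same value on $y_{j-1,p'}$ and $y_{j+1,p'}$, because these cells lie in one remainder. Its drops at $(j,p')$ and $(j+1,p')$ therefore cancel. By (2) and (5), this says that $D_j=D_{j+1}$.

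This equality spreads to the other colours. For $3\le k\le r-2$ we have
$$\Pi_ke_{k,p}=\alpha_pe_{k-1,p}+(1-\alpha_p)e_{k+1,p},$$
where $\alpha_p\in(0,1)$ depends on $k$. Since $P\Pi_k=\Pi_kP$,
$$\alpha_pD_{k-1}(p',p)=\alpha_{p'}D_k(p',p),\qquad(1-\alpha_p)D_{k+1}(p',p)=(1-\alpha_{p'})D_k(p',p).$$
If $D_k$ equals one of $D_{k-1}$ and $D_{k+1}$, irreducibility makes $\alpha_p$ constant in $p$, and then $D_k$ equals the other as well. Hence
$$D_2=D_3=\dots=D_{r-1}=:D_*.$$

For $T\subseteq\{2,\dots,r-2\}$ put $e_{T,p}=e_{2,p}+\sigma_p\sum_{k\in T}1_{y_{k,p}}$. By (2) and (5),
$$Pe_{T,p}\equiv\sum_{p'}D_*(p',p)\,e_{T,p'}.\tag{6}$$

Now insert only the colours $1,2,r-1,r$. The sections $\bigcup_{k=2}^{r-2}y_{k,p}$ form a cluster, by the argument used for $\Gamma_i$ with colour $3$ in place of colour $r$. The interchange alters only the subdivision of this cluster. By Lemma 3.1(a) and its proof, we need only check drops at the gaps inside or bounding these sections. All of these are inner gaps of $\Gamma$.

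After the interchange, the gaps between cells in or at the ends of a section have vectors $\equiv e_{T,p}$, where $T$ is an initial segment of the permuted list of types. So (6) shows that the permuted subdivision into cells is monotone.

It remains to treat the orders within cells. Apply (L) in the original order. From the gaps bounding a cell of type $k$, the only inner gaps of $\Gamma$ that can be reached have colours $k$ and $k+1$. Each child within the sections therefore consists of cells of one type.

No two cells of such a child are adjacent, and none touches an end of $\mathsf X$. By (6), the values of $D$ between their bounding gaps are the same before and after the interchange. They are given by $D_*$ when both gaps are on the side facing colour $1$, or both on the side facing colour $r$, and they vanish otherwise. The context of each child is thus unchanged. By Lemma 3.1(a), the original orders within the cells remain monotone. This proves Lemma A.1. □

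### A.4. Completion of the proof

By (6), the new order again has $r$ colours and $m$ passes. The clusters $\Gamma_0,\dots,\Gamma_i$ are unchanged, as are the roles of $z$ and $z'$, and the cells of $Y$ now have type $i$. So the peeling step on $\Gamma_i$ returns the cluster $\Gamma_{i+1}$ of the new order.

Two moves reach $\Gamma_2$. Applying Lemma A.1 for $i=2,\dots,r-3$ in turn gives a monotone order in which peeling reaches $\Gamma_3,\dots,\Gamma_{r-2}$. One more move reaches $\Gamma_{r-1}$. All these clusters lie in $\mathcal F$.

Finally, treat the canonical clusters in this way from $\{\mathsf X\}$ downwards. The interchanges made for one cluster take place inside its own blocks. They do not disturb the order of the cells of any cluster treated earlier. The resulting order has the property claimed in Lemma 3.3. □
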